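\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Extreme points of Prokhorov, Kantorovich and Zolotarev balls about a measure with finite support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Euclidean space $\R^d$, the Kantorovich metric is the case $s=1$ of the Zolotarev metrics $\zeta_s$, $s>0$. We determine all pairs $(s,d)$ for which the extreme points of every $\zeta_s$ ball about a finitely supported probability measure have finite support. If the centre has $n$ atoms, the extreme points have at most $n+1$ atoms when $s\le 1$, and at most $(d+1)n+1$ atoms when $s=2$, or when $d=1$ and $s\ge 2$ is an integer. These bounds are attained for suitable radii if $s\le 2n$, while for $s>2n$ the ball is a single point. For every other pair $(s,d)$, some ball about a finitely supported measure has an extreme point with uncountable support. The upper bounds follow from a theorem on concave families of moment constraints, which also gives the bound $n+1$ for Prokhorov and Kantorovich balls over any separable metric space.
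\end{abstract}

\section{Introduction}

In \cite{OS}, Owhadi and Scovel prove that, on a Borel subset of a Polish space, an extreme point of a Prokhorov or Kantorovich ball about a measure with $n$ atoms has at most $n+2$ atoms. Wozabal \cite{Wozabal} had obtained $n+3$ for Kantorovich balls over compact spaces. Such a theorem reduces convex maximization over a ball of measures to a problem in finitely many points and weights. For linear objectives over Wasserstein balls the sharp number is now known to be $n+1$, see Gao and Kleywegt \cite{GK} and Yue, Kuhn and Wiesemann \cite{YKW}. See also \cite{BNS,HKW} for recent work on the extreme points of moment sets.

All of these bounds for balls concern distances given by a transport cost. Here we find how far the theorem extends along the scale of Zolotarev metrics $\zeta_s$ \cite{Zolotarev}, in which the Lipschitz test functions of the Kantorovich metric $\zeta_1$ are replaced by functions of smoothness $s$. Over all radii and all centres in $\R^d$ with at most $n$ atoms, the largest size of the support of an extreme point is as follows.
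\begin{center}
\begin{tabular}{lll}
order & dimension & largest support\\ \hline
$0<s\le 1$ & any $d$ & $n+1$\\
$s=2$ & any $d$ & $(d+1)n+1$\\
integer $s\ge 3$ & $d=1$ & $2n+1$, if $n\ge s/2$\\
non-integer $s>1$ & any $d$ & uncountable, if $n\ge s/2$\\
integer $s\ge 3$ & $d\ge 2$ & uncountable, if $n\ge 18s^2$
\end{tabular}
\end{center}
For $n<s/2$ the ball consists of its centre. Thus it is decided for every pair $(s,d)$ whether a theorem of Owhadi--Scovel type holds, and the best bound is found whenever it does. In the last row we do not determine the least $n$ at which it fails. The first row also holds for Prokhorov and Kantorovich balls over any separable metric space, as an upper bound, and so contains \cite[Thm.~2.1]{OS}. In view of \cite{GK,YKW} we do not count the number $n+1$ as new. The other four rows are, to our knowledge, new.

To explain the method, recall that \cite{OS} writes the ball as the projection of a set of couplings with finitely many moment constraints, and then applies a theorem of Winkler \cite{Winkler}. The Kantorovich--Rubinstein theorem supplies these couplings only for $s\le1$. The closest earlier work at higher order is that of Bo{\l}botowski and Bouchitt\'e \cite{BB}, who express $\zeta_2$ through three-point plans with martingale constraints.

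Our approach stays with the test functions. Suppose that among those with prescribed values and first derivatives at the atoms of the centre there is a largest one. It depends concavely on the prescribed data, so the ball is defined by a concave family of moment constraints. We show that such a family, although infinite, can be counted by its dimension. The largest test functions we need are known. For $s=2$ they are due to Wells \cite{Wells}, and we use the formula of Azagra, Le Gruyer and Mudarra \cite{ALM}. On the line they are perfect splines, see Karlin \cite{Karlin} and Goodman and Lee \cite{GL}.

In all other cases we construct a compact face of the ball on which an identity involving the exponential function holds. The Peano kernels of a finitely supported measure are piecewise polynomial, and can satisfy this identity only trivially. For non-integer orders the construction uses the nested structure of optimal transport with a concave cost, see McCann \cite{McCann}. For integer orders it uses a plane curve along which $k$-th derivatives in one coordinate are traded for those in the other. A related failure of finiteness, for extension with almost minimal $C^2$ norm, was found by Fefferman and Klartag \cite{FK}; we do not use it.

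Section \ref{sec_main} states the upper bounds, their converse, and the theorem on concave families. Section \ref{sec_comp} gives finite dimensional descriptions of supersets of the extreme points. Section \ref{sec_emp} shows that the bounds are attained, in particular about empirical measures. General lemmas are collected in Section \ref{sec_app}, and the proofs are in Section \ref{sec_proofs}.

\section{Main Results}\label{sec_main}

Let $(X,\varrho)$ be a separable metric space. Write $\M(X)$ for its Borel probability measures and $\Delta_n(X)$ for those supported on at most $n$ points. The Prokhorov and Kantorovich distances are
\begin{align*}
d_{Pr}(\mu,\nu)&:=\inf\{\delta>0:\ \nu(E)\le\mu(E^\delta)+\delta\ \text{ for all Borel }E\},\\
d_K(\mu,\nu)&:=\sup\Bigl\{\int f\,d(\mu-\nu):\ f\text{ is $1$-Lipschitz}\Bigr\},
\end{align*}
where $E^\delta$ is the open $\delta$-neighbourhood of $E$. Both are symmetric \cite[Ch.~11]{Dudley}.

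For $s>0$ write $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Let
\[
\F_s=\F_s(\R^d):=\{f\in C^m(\R^d):\ \|D^mf(x)-D^mf(x')\|\le|x-x'|^\alpha\ \text{ for all }x,x'\},
\]
where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm of a multilinear form. For a signed measure $\sigma$ with finite absolute moment of order $s$, put
\[
\|\sigma\|_s:=\sup_{f\in\F_s}\int f\,d\sigma,\qquad\text{and let}\qquad \zeta_s(\mu,\nu):=\|\mu-\nu\|_s .
\]
Thus $\zeta_1=d_K$. If $\|\sigma\|_s<\infty$, then $\sigma$ annihilates the polynomials of degree at most $m$, since all their multiples lie in $\F_s$. Measures on a Borel set $X\subset\R^d$ are regarded as measures on $\R^d$.

For a finitely supported $\nu\in\M(X)$, the ball $B_\epsilon(\nu)$ consists of the $\mu\in\M(X)$ at distance at most $\epsilon$ from $\nu$. As usual, $\mu$ is required to have a finite moment of order $1$ for $d_K$, and of order $s$ for $\zeta_s$. The set of extreme points of a convex set $C$ is $\ext(C)$.

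\begin{thm}\label{thm_upper}
Let $n\ge1$, $\epsilon>0$ and $\nu\in\Delta_n(X)$. Then
\[
\ext\bigl(B_\epsilon(\nu)\bigr)\subset\Delta_N(X)
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $X$ is a separable metric space, the distance is $d_{Pr}$ or $d_K$, and $N=n+1$.
\item[(b)] $X\subset\R^d$ is Borel, the distance is $\zeta_s$ with $0<s\le1$, and $N=n+1$.
\item[(c)] $X\subset\R^d$ is Borel, the distance is $\zeta_2$, and $N=(d+1)n+1$.
\item[(d)] $X\subset\R$ is Borel, the distance is $\zeta_k$ with $k\ge3$ an integer, and $N=2n+1$.
\end{enumerate}
\end{thm}

Note that the bound in (d) does not depend on $k$. Our second result says that no pair $(s,d)$ can be added to the list, however large $N$ is taken.

\begin{thm}\label{thm_converse}
Let $X=\R^d$. Suppose that $s>1$ is not an integer, or that $s\ge3$ is an integer and $d\ge2$. Then there is a finite set $Y\subset\R^d$ with the following property. For every finitely supported $\nu\in\M(\R^d)$ with $\supp\nu\supset Y$, and all sufficiently small $\epsilon>0$, the $\zeta_s$ ball $B_\epsilon(\nu)$ has a compactly supported extreme point $\mu$ such that the projection of $\supp\mu$ on the first coordinate axis contains an open interval.

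For non-integer $s$, any $\lceil s/2\rceil$ points of that axis may be taken as $Y$. For integer $s$, one may take $Y$ with at most $18s^2$ points.
\end{thm}

Theorem \ref{thm_upper} rests on the following result. When every $A_l$ is a single point, it is the classical bound for moment sets \cite{Winkler}. Its proof combines the reweighting argument behind that bound with supergradients.

\begin{thm}\label{thm_concave}
Let $X$ be a separable metric space. For $l=1,\dots,L$, let $A_l$ be a nonempty convex set of dimension at most $r_l<\infty$, and let $u_l:A_l\times X\to\R$ be concave in its first argument and Borel in its second. Let $C$ be the set of $\mu\in\M(X)$ such that
\[
u_l(a,\cdot)\in L^1(\mu)\quad\text{and}\quad\int u_l(a,x)\,d\mu(x)\le0\qquad\text{for all $l$ and all }a\in A_l .
\]
Then $\ext(C)\subset\Delta_N(X)$, where $N=1+\sum_{l=1}^L(r_l+1)$.
\end{thm}

\section{Computation of supersets}\label{sec_comp}

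Following \cite{OS}, call a subset of the ball a \emph{superset} if it contains all the extreme points. By Theorem \ref{thm_upper}, $B_\epsilon(\nu)\cap\Delta_N(X)$ is a superset. To describe it, write
\begin{equation}\label{eq_centre}
\nu=\sum_{i=1}^n\beta_i\delta_{y_i},\qquad Y:=\{y_1,\dots,y_n\},
\end{equation}
with distinct $y_i$ and positive $\beta_i$. For a differentiable $f$ let $Jf:=(f(y_i),\nabla f(y_i))_{i=1}^n$. Let $\F_k^\circ:=\bigcup_{0<t<1}t\F_k$, and write $\conv$ for the convex envelope of a function.

\begin{prop}\label{prop_rep}
Define a convex set $A$ and a function $U$ on $A\times X$ as follows.
\begin{enumerate}
\item[(i)] For $d_{Pr}$, $d_K$, or $\zeta_s$ with $s\le1$, let $c(y,x)$ be $\one_{\varrho(y,x)>\epsilon}$, $\varrho(y,x)$, or $|x-y|^s$, respectively. Put
\[
A:=\{a\in\R^n:\beta\cdot a=0\},\qquad U(a,x):=\min_i\bigl(a_i+c(y_i,x)\bigr).
\]
\item[(ii)] For $\zeta_2$, put $A:=\{(a,b)\in\R^n\times(\R^d)^n:\beta\cdot a=0\}$ and
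\begin{align*}
Q_i(x)&:=a_i+b_i\cdot(x-y_i)+\tfrac12|x-y_i|^2+\tfrac12|x|^2,\\
U((a,b),x)&:=\conv\bigl(\min_iQ_i\bigr)(x)-\tfrac12|x|^2 .
\end{align*}
\item[(iii)] For $\zeta_k$ with $d=1$ and $3\le k\le2n$ an integer, put
\[
A:=\Bigl\{Jf:f\in\F_k^\circ,\ \int f\,d\nu=0\Bigr\},\qquad U(a,x):=\sup\{f(x):f\in\F_k^\circ,\ Jf=a\}.
\]
\end{enumerate}
In each case $U$ is real valued, concave on $A$ and Borel on $X$. A measure $\mu\in\M(X)$ lies in $B_\epsilon(\nu)$ if and only if, for every $a\in A$, the function $U(a,\cdot)$ is $\mu$-integrable with integral at most $\epsilon$.
\end{prop}

Part (i) is the semi-discrete form of the Strassen and Kantorovich--Rubinstein dualities. The function in (ii) is that of \cite[Thm.~3.4]{ALM}, and the function in (iii) is an envelope of the kind studied in \cite{GL}. In each case $\dim A\le N-2$, with $N$ as in Theorem \ref{thm_upper}, and the superset is
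\[
\Bigl\{\sum_{j=1}^Nw_j\delta_{x_j}:\ x_j\in X,\ w_j\ge0,\ \sum_jw_j=1,\ \sup_{a\in A}\sum_jw_jU(a,x_j)\le\epsilon\Bigr\}.
\]
Membership is therefore decided by a concave maximization in at most $N-2$ variables. Balls of different kinds can also be combined.

\begin{cor}\label{cor_int}
Let $C$ be the intersection of $L$ balls over the same space $X$, each covered by Theorem \ref{thm_upper}, with bounds $N_1,\dots,N_L$. Then $\ext(C)\subset\Delta_N(X)$ with $N=1+\sum_l(N_l-1)$. If $X$ is compact and $C\neq\emptyset$, every convex, weakly upper semicontinuous real function on $C$ attains its maximum in $C\cap\Delta_N(X)$.
\end{cor}

\begin{rmk}
For non-integer $s>1$, even linear problems cannot be reduced in this way. Section \ref{sec_frac} gives a compact set $X$, a $\zeta_s$ ball in $\M(X)$ with finitely supported centre, and a continuous $f_0$, such that \emph{every} maximizer of $\int f_0\,d\mu$ over the ball has uncountable support. For $1<s<2$ the centre may be a Dirac mass.
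\end{rmk}

\section{Extreme points of a ball about an empirical measure}\label{sec_emp}

In applications the centre is usually an empirical measure $\frac1n\sum_{i=1}^n\delta_{y_i}$. Theorem \ref{thm_converse} places no condition on the weights of the centre, so it applies to empirical measures. The same is true of the next theorem, which shows that no choice of sample points or weights improves Theorem \ref{thm_upper} on $\R^d$.

\begin{thm}\label{thm_sharp}
Let $X=\R^d$, and let $\nu\in\Delta_n(X)$ have exactly $n$ atoms. Let the distance be $d_{Pr}$, or $\zeta_s$ with $s\le1$, or $\zeta_2$, or, if $d=1$, $\zeta_k$ with $3\le k\le2n$ an integer. Then there are arbitrarily small $\epsilon>0$ for which $B_\epsilon(\nu)$ has an extreme point with exactly $N$ atoms, where $N$ is the bound of Theorem \ref{thm_upper}.

If $s>2n$, then in every dimension all $\zeta_s$ balls about $\nu$ equal $\{\nu\}$.
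\end{thm}

For $\zeta_2$ the example is explicit. Spread the mass of each sample point uniformly over the vertices of a small regular simplex centred there, except that one sample point retains a share of its mass.

\section{Appendix}\label{sec_app}

\subsection{Peano kernels}\label{sec_peano}

For a compactly supported signed measure $\sigma$ on $\R$ and $j\ge1$, let
\[
H_j^\sigma(t):=\int_{(t,\infty)}\frac{(x-t)^{j-1}}{(j-1)!}\,d\sigma(x).
\]
We use the following standard facts. Each $H^\sigma_j$ is right continuous, and $H^\sigma_{j+1}(t)=\int_t^\infty H^\sigma_j$. On an open interval disjoint from $\supp\sigma$, the function $H_j^\sigma$ is a polynomial. If $\sigma$ annihilates the polynomials of degree less than $j$, then $H_j^\sigma$ vanishes outside the convex hull of $\supp\sigma$, and Taylor's formula gives
\begin{equation}\label{eq_peano}
\int f\,d\sigma=\int f^{(j)}(t)H_j^\sigma(t)\,dt
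\end{equation}
whenever $f^{(j-1)}$ is locally absolutely continuous. In that case $\|\sigma\|_j=\int|H_j^\sigma|$.

\subsection{Zeros of perfect splines}

A \emph{perfect spline} of degree $k$ with knots $\xi_1<\dots<\xi_r$, $r\ge0$, is a function $p\in C^{k-1}(\R)$ such that $p^{(k)}$ takes the values $1$ and $-1$ alternately, starting with either, on the $r+1$ open intervals determined by the knots. It belongs to $\F_k$. We associate with it the space
\[
S_p:=\operatorname{span}\{1,x,\dots,x^{k-1},(x-\xi_1)_+^{k-1},\dots,(x-\xi_r)_+^{k-1}\},
\]
of dimension $k+r$.

\begin{lem}\label{lem_zeros}
Let $k\ge3$, let $p$ be a perfect spline of degree $k$ with $r$ knots, and let $Y\subset\R$ have $n$ points. Let $u=p-g-h$, where $g\in\F_k^\circ$ and $h\in S_p$. If $Ju=0$ and $k+r\le2n$, then $k+r=2n$, and $u$ is either positive throughout $\R\setminus Y$ or negative throughout $\R\setminus Y$.
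\end{lem}

\begin{proof}
We first show that every function $u$ of the form $p-g-h$ has at most $k+r$ distinct zeros. The Lipschitz constant of $g^{(k-1)}$ is less than $1$. Hence $u^{(k-1)}$ is strictly increasing and strictly decreasing, alternately, on the $r+1$ intervals. Its signs, read from left to right, form a subsequence of the first $2(r+1)$ terms of $-,+,+,-,-,+,\dots$ or of the opposite sequence. So there are at most $r+1$ changes of sign. The continuous function $u^{(k-2)}$ is therefore strictly monotone on each of at most $r+2$ intervals covering $\R$, and has at most $r+2$ zeros. Rolle's theorem, applied $k-2$ times, gives the claim.

Now let $Ju=0$. Take $\delta>0$ smaller than a quarter of every gap in $Y$. Let $\chi$ be smooth, equal to $1$ on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. For $0<t<\delta$ put
\[
u_t(x):=u(x)-\sum_i\frac{u(y_i+t)}{t}\,(x-y_i)\,\chi(x-y_i).
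\]
The coefficients $u(y_i+t)/t$ tend to $0$ with $t$. So for small $t$ the sum can be absorbed in $g$, and $u_t$ has at most $k+r$ zeros. It vanishes at the $2n$ points $y_i$ and $y_i+t$. Hence $k+r=2n$, and $u_t$ has no other zero.

If $u(z)=0$ for some $z\notin Y$, then taking $2\delta<\operatorname{dist}(z,Y)$ makes $z$ another zero of $u_t$. So $u$ has no zero outside $Y$. Suppose that $u$ changes sign at $y_i$, say from negative to positive. Then $u_t'(y_i)<0$, so $u_t$ is positive just to the left of $y_i$, whereas $u_t(y_i-\delta)<0$ for small $t$. This again gives another zero. The opposite change of sign is excluded in the same way.
\end{proof}

\subsection{Interpolation of functions with a nonnegative derivative}

\begin{lem}\label{lem_interp}
Let $K$ be a nondegenerate compact interval inside an open interval $O$, and let $k\ge1$. There are a set $Z\subset O$ of $3k$ points, a linear map $I$ into the polynomials of degree less than $k$, and a linear functional $D$, such that $Iu$ and $Du$ depend only on $u|_Z$ and the following holds. If $u\in C^k(O)$ and $u^{(k)}\ge0$, then
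\[
|u^{(i)}(t)-(Iu)^{(i)}(t)|\le Du,\qquad t\in K,\quad 0\le i<k.
\]
If $u^{(k)}=0$ on $O$, then $Iu=u$ on $O$ and $Du=0$.
\end{lem}

\begin{proof}
Let $I$ be Lagrange interpolation at $k$ points of $K$. Let $D_-u$ and $D_+u$ be $(k-1)!$ times the divided differences of $u$ at $k$ points of $O$ to the left of $K$ and to the right of $K$, respectively. Since $u^{(k-1)}$ is nondecreasing, the mean value theorem for divided differences gives $D_-u\le u^{(k-1)}\le D_+u$ on $K$. By Rolle's theorem each $(u-Iu)^{(i)}$, $i<k$, has a zero in $K$. As $(Iu)^{(k-1)}$ is constant, descending induction on $i$ gives
\[
|(u-Iu)^{(i)}|\le|K|^{k-1-i}(D_+u-D_-u)\quad\text{on }K .
\]
Take $D:=(1+|K|)^{k-1}(D_+-D_-)$.
\end{proof}

\subsection{Faces determined by a test function}

A \emph{face} of a convex set $C$ is a convex subset which, whenever it contains an interior point of a segment in $C$, contains the endpoints. A face of a face is a face, and extreme points of a face are extreme points of $C$. For $e\le d$, identify $\R^e$ with the span of the first $e$ coordinate vectors in $\R^d$, and let $\pi$ be the orthogonal projection onto it.

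\begin{lem}\label{lem_face}
Let $\tau$ be a compactly supported signed measure on $\R^e$ whose negative part is carried by a finite set $Y$. Let $f_0\in\F_s(\R^e)$ satisfy $\int f_0\,d\tau=\|\tau\|_s>0$. Let $\nu\in\M(\R^d)$ have finite support containing $Y$. Then, for all small $\epsilon>0$,
\[
F:=\Bigl\{\mu\in B_\epsilon(\nu):\ \supp\mu\subset\supp\tau\cup\supp\nu,\ \int f_0\circ\pi\,d(\mu-\nu)=\epsilon\Bigr\}
\]
is a weakly compact face of the $\zeta_s$ ball. It contains $\mu_0:=\nu+\eta\tau$, where $\eta:=\epsilon/\|\tau\|_s$. For each $\mu\in F$, the measure $\sigma:=\pi_*(\mu-\nu)$ satisfies $\int f_0\,d\sigma=\|\sigma\|_s=\epsilon$.
\end{lem}

\begin{proof}
Since $\|\tau\|_s$ is finite, $\tau$ has total mass $0$. So $\mu_0$ is a probability measure for small $\epsilon$. Restriction to $\R^e$ maps $\F_s(\R^d)$ into $\F_s(\R^e)$, which gives $\mu_0\in F$. Composition with $\pi$ maps $\F_s(\R^e)$ into $\F_s(\R^d)$. This gives the last assertion, and shows that $\epsilon$ is the maximum of $\int f_0\circ\pi\,d(\mu-\nu)$ over the ball. Each of the two conditions defining $F$ therefore defines a face. Finally, $F$ is a weakly closed set of probability measures on a compact set.
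\end{proof}

For one test function in the plane we need to identify the measures for which it is optimal. Let $k\ge3$ be an integer, write $(x,y)$ for points of $\R^2$, and put
\begin{equation}\label{eq_f0}
\theta:=(-1)^{k+1},\qquad f_0(x,y):=\frac{\theta x^k+y^k}{k!}.
\end{equation}
Call $g\in C^k(\R^2)$ \emph{admissible} if $\theta\,\partial_x^kg\ge0$ and $\partial_y^kg\ge0$ everywhere.

\begin{lem}\label{lem_cone}
The function \eqref{eq_f0} belongs to $\F_k(\R^2)$. A compactly supported signed measure $\sigma$ on $\R^2$ satisfies $\int f_0\,d\sigma=\|\sigma\|_k$ if and only if $\int g\,d\sigma\ge0$ for all admissible $g$.
\end{lem}

\begin{proof}
By a theorem of Banach \cite{Banach}, the norm of a symmetric multilinear form $T$ on a Euclidean space is $\max_{|v|=1}|T(v,\dots,v)|$. So $f\in C^k$ belongs to $\F_k$ if and only if $|\partial_v^kf|\le1$ for all unit vectors $v$. Now $P(v):=\partial_v^kf_0=\theta v_1^k+v_2^k$ satisfies $|P(v)|\le1$. Since $k\ge3$, equality holds only at the four unit vectors on the axes. In particular $f_0\in\F_k$.

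If $f\in\F_k$ is smooth, then $f_0-f$ is admissible. Together with mollification, this proves the ``if'' part.

Conversely, let $\int f_0\,d\sigma=\|\sigma\|_k$. First let $g$ be admissible with all derivatives of order $k$ bounded. For each of the four axis vectors $v_0$ we have $P(v_0)\,\partial_{v_0}^kg\ge0$. Fix a small $\delta>0$. If $v$ is a unit vector with $|v-v_0|\le\delta$, then
\[
\tfrac12\le P(v_0)P(v)\le1,\qquad P(v_0)\,\partial_v^kg\ge-C\delta,
\]
where $C$ depends only on $g$. On the rest of the unit circle, $|P|$ is bounded by a constant less than $1$. So for all small $t>0$ we have $|\partial_v^k(f_0-tg)|\le1+C\delta t$, everywhere and for all unit vectors $v$. It follows that
\[
\|\sigma\|_k-t\int g\,d\sigma\le(1+C\delta t)\|\sigma\|_k .
\]
Thus $\int g\,d\sigma\ge-C\delta\|\sigma\|_k$, and we let $\delta\to0$.

Now let $g$ be any admissible function, and let $\supp\sigma\subset[-R,R]^2$. Take a smooth, compactly supported $\chi\ge0$ equal to $1$ on $[-R-1,R+1]$. Take $\psi\in C^k(\R)$ vanishing on $[-R,R]$, with $0\le\psi^{(k)}\le1$ and $\psi^{(k)}(t)=1$ for $|t|\ge R+1$. Put
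\[
\tilde g(x,y):=\chi(x)\chi(y)g(x,y)+M\bigl(\theta\psi(x)+\psi(y)\bigr),\qquad M>0.
\]
For $|x|<R+1$ we have $\theta\,\partial_x^k\tilde g\ge\chi(y)\,\theta\,\partial_x^kg\ge0$. For $|x|\ge R+1$ we have $\theta\,\partial_x^k\tilde g\ge0$ once $M$ is large. The same argument applies to $\partial_y^k\tilde g$. So $\tilde g$ is admissible, has bounded derivatives of order $k$, and equals $g$ on $\supp\sigma$. The first case applies.
\end{proof}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_concave}}

Passing to affine hulls, assume that $A_l\subset\R^{r_l}$ has nonempty interior. Let $\mu\in C\setminus\Delta_N(X)$. Then $X$ has a Borel partition $X_0,\dots,X_N$ into sets of positive measure. The functions
\[
U_{lj}(a):=\int_{X_j}u_l(a,x)\,d\mu(x)
\]
are finite and concave on $A_l$, and $\sum_jU_{lj}\le0$.

Let $P=(P_1,\dots,P_L)$ consist of nonempty compact convex sets $P_l\subset\operatorname{int}A_l$. Let $V_P$ be the compact set of all $v\in\R^{N+1}$ such that $\max_j|v_j|=1$, $\sum_jv_j\mu(X_j)=0$, and
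\begin{equation}\label{eq_pm}
\sum_j(1\pm v_j)U_{lj}(a)\le0
\end{equation}
for both signs, all $l$ and all $a\in P_l$. We claim that $V_P\ne\emptyset$.

Let $a_l$ maximize the continuous function $\sum_jU_{lj}$ over $P_l$. By the optimality condition and the sum rule for concave functions \cite[Thms.~27.4 and 23.8]{Rockafellar}, there are supergradients $p_{lj}$ of $U_{lj}$ at $a_l$ such that $\sum_jp_{lj}\cdot(a-a_l)\le0$ for $a\in P_l$. The system
\[
\sum_jv_j\mu(X_j)=0,\qquad\sum_jv_jU_{lj}(a_l)=0,\qquad\sum_jv_jp_{lj}=0\qquad(l=1,\dots,L)
\]
has $N$ scalar equations and $N+1$ unknowns. So it has a solution with $\max_j|v_j|=1$. As $1\pm v_j\ge0$, for $a\in P_l$ we obtain
\begin{align*}
\sum_j(1\pm v_j)U_{lj}(a)&\le\sum_j(1\pm v_j)\bigl(U_{lj}(a_l)+p_{lj}\cdot(a-a_l)\bigr)\\
&=\sum_jU_{lj}(a_l)+\sum_jp_{lj}\cdot(a-a_l)\le0 .
\end{align*}
This proves the claim.

Taking convex hulls shows that the sets $V_P$ have the finite intersection property. Hence some $v$ belongs to all of them, and satisfies \eqref{eq_pm} on each $\operatorname{int}A_l$. If $\Phi$ is concave on $A_l$ and $\Phi\le0$ on the interior, then for $a\in A_l$, $a'\in\operatorname{int}A_l$ and $0<t<1$ we have $(1-t)\Phi(a)+t\Phi(a')\le0$, so $\Phi(a)\le0$. Thus \eqref{eq_pm} holds on all of $A_l$. The two measures $\sum_j(1\pm v_j)\mu|_{X_j}$ are therefore distinct members of $C$ with midpoint $\mu$. \qed

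\subsection{Proof of Proposition \ref{prop_rep}}\label{sec_proof_rep}

In (i), concavity and measurability are clear. We begin with the Prokhorov metric. For $I\subset\{1,\dots,n\}$ put $\beta(I):=\sum_{i\in I}\beta_i$, and let $E_I$ be the union of the closed balls of radius $\epsilon$ about the $y_i$, $i\in I$. In the definition of $d_{Pr}$ only the sets $E\subset Y$ matter. Letting $\delta\downarrow\epsilon$ there shows that
\begin{equation}\label{eq_prok}
\mu\in B_\epsilon(\nu)\iff\beta(I)-\mu(E_I)\le\epsilon\quad\text{for all nonempty }I .
\end{equation}
The quantity $\Psi(a):=\int U(a,\cdot)\,d\mu-\beta\cdot a$ makes sense for all $a\in\R^n$, and is unchanged when a constant is added to all the $a_i$. So its supremum over $A$ is its supremum over the vectors with $\min_ia_i=0$. For such a vector $0\le U\le1$. Moreover $\{U(a,\cdot)\le t\}=E_{I_t}$ for $0\le t<1$, where $I_t:=\{i:a_i\le t\}$. Hence
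\[
\Psi(a)=\int_0^1\bigl(1-\mu(E_{I_t})\bigr)dt-\int_0^\infty\bigl(1-\beta(I_t)\bigr)dt\le\int_0^1\bigl(\beta(I_t)-\mu(E_{I_t})\bigr)dt .
\]
If $a$ is the indicator of the complement of a nonempty $I$, then $\Psi(a)=\beta(I)-\mu(E_I)$. So $\sup_A\Psi\le\epsilon$ is equivalent to \eqref{eq_prok}.

In each of the remaining cases we verify three properties, which together imply the assertion about the ball.
\begin{enumerate}
\item[(1)] Each $U(a,\cdot)$ is a test function for the distance, and $\int U(a,\cdot)\,d\nu\le0$.
\item[(2)] If $f$ is a test function with $\int f\,d\nu=0$ and $0<t<1$, then $tf\le U(a,\cdot)$ for some $a\in A$.
\item[(3)] $U(a,\cdot)$ is $\mu$-integrable exactly when $\mu$ has the required moment.
\end{enumerate}
For $d_K$, and for $\zeta_s$ with $s\le1$, the cost $c$ is a metric and the test functions are those that are $1$-Lipschitz for $c$. The three properties are then immediate, with $a_i=tf(y_i)$ in (2).

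\medskip
\emph{Case (ii).} Complete the square to write $Q_i(x)=|x-z_i|^2+\gamma_i$. Since the $Q_i$ are convex, $V:=\conv(\min_iQ_i)$ is given by
\[
V(x)=\inf\Bigl\{\sum_i\lambda_iQ_i(x_i):\sum_i\lambda_ix_i=x\Bigr\}=\min_\lambda\Bigl(\Bigl|x-\sum_i\lambda_iz_i\Bigr|^2+\sum_i\lambda_i\gamma_i\Bigr),
\]
where $\lambda$ ranges over probability vectors. The first expression is an infimum of affine functions of $(a,b)$, so $U$ is concave on $A$. The second shows that $V(x)-|x|^2$ is concave in $x$ and is $O(1+|x|)$. The latter gives (3).

Thus $U+\frac12|x|^2$ is convex in $x$ and $U-\frac12|x|^2$ is concave. The mollifications of $U$ therefore have Hessians of norm at most $1$, and so $U\in\F_2$. Also $U\le a_i$ at $y_i$, which gives (1). Finally, let $f\in\F_2$ and $(a,b)=Jf$. Then $f+\frac12|x|^2$ is convex, and by Taylor's formula it lies below every $Q_i$. So $f\le U$, which gives (2).

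\medskip
\emph{Case (iii).} We use the following theorem of Karlin \cite{Karlin}, in the form proved by de Boor \cite{deBoor}. Let Hermite data be given at $k+r+1$ nodes, counted with multiplicity, where $r\ge0$ and no multiplicity exceeds $k$. Then the least value of $\|g^{(k)}\|_\infty$ among interpolants $g$ is attained. If it is positive, it is attained by a multiple of a perfect spline of degree $k$ with at most $r$ knots. The theorem is stated on a compact interval, and passes to $\R$ by continuing the two outer polynomial pieces.

Fix $x_0\notin Y$. Let $\mathcal N(a,z)$ be this least value for the $2n+1$ conditions $Jg=a$, $g(x_0)=z$. It is a seminorm on $\R^{2n+1}$. Also $\mathcal N(0,1)>0$, because a polynomial of degree less than $k\le2n$ with $n$ double zeros vanishes.

Let $a=Jf$ with $f\in\F_k^\circ$. Then $\mathcal N(a,f(x_0))<1$. So there is a largest $z$ with $\mathcal N(a,z)\le1$, and for it $\mathcal N(a,z)=1$. Karlin's theorem gives a perfect spline $p$, with at most $2n-k$ knots, such that $Jp=a$ and $p(x_0)=z$.

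Let $g\in\F_k^\circ$ and $Jg=a$. By the choice of $z$ we have $g(x_0)\le p(x_0)$. Lemma \ref{lem_zeros}, with $h=0$, now shows that $p$ has exactly $2n-k$ knots and that $p>g$ on $\R\setminus Y$. Hence $U(a,\cdot)\le p$. The functions $(1-t)p+tf$, $0<t<1$, lie in $\F_k^\circ$ and have the data $a$, so in fact $U(a,\cdot)=p$.

This gives (1). It also gives (3), since $|p(x)|\sim|x|^k/k!$ as $|x|\to\infty$. Property (2) holds by the definition of $U$, and concavity in $a$ follows from the convexity of $\F_k^\circ$. \qed

\subsection{Proofs of Theorem \ref{thm_upper} and Corollary \ref{cor_int}}\label{sec_proof_upper}

The bounds increase with $n$, so we may assume that $\nu$ has exactly $n$ atoms, as in \eqref{eq_centre}.

Suppose first that the distance is $\zeta_s$ with $s>2n$. Then $m\ge2n$, so each $\mu$ in the ball has the same moments as $\nu$ up to degree $2n$. Integrating $\prod_i|x-y_i|^2$ shows that $\mu(Y)=1$. Integrating $\prod_{i\ne j}|x-y_i|^2$ for each $j$ then shows that $\mu=\nu$.

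In all other cases, Proposition \ref{prop_rep} presents the ball as a set $C$ of Theorem \ref{thm_concave}, with $L=1$ and $u_1=U-\epsilon$. The dimension of $A$ is at most $n-1$, $(d+1)n-1$ and $2n-1$ in cases (i), (ii) and (iii), respectively. This proves Theorem \ref{thm_upper}.

If one of the balls in Corollary \ref{cor_int} is a single point, there is nothing to prove. Otherwise apply Theorem \ref{thm_concave} with $r_l=N_l-2$. When $X$ is compact, $C$ is weakly compact, and the last assertion is Bauer's maximum principle. \qed

\subsection{Proof of Theorem \ref{thm_converse} for non-integer orders}\label{sec_frac}

Here $m\ge1$ and $0<\alpha<1$. Put $n:=\lceil s/2\rceil$, so that $m=2n-1$ or $m=2n-2$. Let $Y=\{y_1<\dots<y_n\}\subset\R$ be arbitrary. Choose an interval $K=[x_-,x_+]$ with $x_+>y_n$, taking $x_-<y_1$ if $m$ is odd and $x_-=y_1$ if $m$ is even. In both cases exactly $m-n+1\ge1$ points of $Y$ are interior to $K$.

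\medskip
\emph{Step 1: the measure $\tau$.} We make $Y$ the set of nodes of a Gauss or Gauss--Radau quadrature. Put $\omega(x):=\prod_i(x-y_i)$. Consider the convex cone of the vectors
\[
\Bigl(\int_Kx^i\,\omega(x)\rho(x)\,dx\Bigr)_{i=0}^{m-n},
\]
where $\rho$ ranges over the polynomials that are nonnegative on $K$. This cone is all of $\R^{m-n+1}$. Otherwise it would lie in a closed half-space, and by the Weierstrass theorem there would be a polynomial $q\ne0$ of degree at most $m-n$ with $q\omega\ge0$ on $K$. But such a $q$ must vanish at the $m-n+1$ interior points of $Y$.

So we can choose $\rho$ such that $\lambda:=(e^x+\rho(x))\one_K\,dx$ annihilates $x^i\omega$ for $0\le i\le m-n$. Let $\ell_i$ be the Lagrange basis polynomials of $Y$, and $b_i:=\int\ell_i\,d\lambda$. Division by $\omega$ shows that
\[
\tau:=\lambda-\sum_ib_i\delta_{y_i}
\]
annihilates the polynomials of degree at most $m$. Its negative part is carried by $Y$.

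\medskip
\emph{Step 2: the kernel $G:=H^\tau_{m+1}$ is unimodal up to sign.} Write $H_j:=H_j^\tau$. On each component of $(x_-,x_+)\setminus Y$,
\begin{equation}\label{eq_exp}
H_j(t)=(-1)^je^t+\text{a polynomial}.
\end{equation}
So each $H_j$ has finitely many zeros in $K$. The function $H_1$ is negative on $(x_-,y_1)$, strictly decreasing on each $(y_i,y_{i+1})$, and positive on $(y_n,x_+)$. Hence it changes sign on $K\setminus Y$ at most $2n-1$ times if $x_-<y_1$, and at most $2n-2$ times if $x_-=y_1$. In both cases the bound is $m$.

For $1\le j\le m$, the function $H_{j+1}$ is absolutely continuous, vanishes at $x_\pm$, and has derivative $-H_j$. If it takes nonzero values of alternating signs at $c+1$ points of $K$, then its increments over the $c+2$ resulting subintervals of $K$ alternate in sign. So $H_j$ has at least one more sign change than $H_{j+1}$. Therefore $H_m$ changes sign at most once.

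Since $G(x_\pm)=0$, there are $z\in(x_-,x_+)$ and $\kappa\in\{-1,1\}$ such that $\kappa G$ is strictly increasing on $[x_-,z]$ and strictly decreasing on $[z,x_+]$. For $t\in K\setminus\{z\}$, let $t^*$ be the other point of $K$ with $G(t^*)=G(t)$, and put $z^*:=z$. Then $t\mapsto t^*$ is a decreasing homeomorphism of $K$. We call the nested intervals $[t,t^*]$, $x_-\le t\le z$, the \emph{level intervals}.

\medskip
\emph{Step 3: an optimal test function.} Put $W(t):=|t-t^*|$. For $0\le c\le|K|$, the set $\{W\le c\}$ is the level interval of length $c$. Thus $W$ carries Lebesgue measure on $K$ to Lebesgue measure on $[0,|K|]$. Define the nondecreasing function
\[
\varphi(x):=\int_{K\cap(-\infty,x]}\alpha W(t)^{\alpha-1}\,dt .
\]
Because $\alpha<1$, among the subsets of $K$ of measure $c$ the integral of $\alpha W^{\alpha-1}$ is largest on $\{W\le c\}$, and only there up to null sets. Its value there is $c^\alpha$. Consequently, for all real $x<x'$,
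\begin{equation}\label{eq_holder}
\varphi(x')-\varphi(x)\le(x'-x)^\alpha,\quad\text{with equality exactly when $[x,x']$ is a level interval.}
\end{equation}
Choose $f_0$ with $f_0^{(m)}=\kappa\varphi$. Then $f_0\in\F_s(\R)$.

For $0<v<\kappa G(z)$, let $[a_v,a_v^*]$ be the level interval $\{\kappa G\ge v\}$. Let $f\in\F_s$. By \eqref{eq_peano} and the substitution $v=\kappa G(t)$ on either side of $z$,
\[
\int f\,d\tau=-\int_Kf^{(m)}G'\,dt=\kappa\int_0^{\kappa G(z)}\bigl(f^{(m)}(a_v^*)-f^{(m)}(a_v)\bigr)dv\le\int_0^{\kappa G(z)}(a_v^*-a_v)^\alpha\,dv .
\]
Equality holds for $f_0$. So $\int f_0\,d\tau=\|\tau\|_s>0$, and Lemma \ref{lem_face} with $e=1$ gives a nonempty compact face $F$.

\medskip
\emph{Step 4: an identity on $F$.} Let $\mu\in F$, $\sigma:=\pi_*(\mu-\nu)$ and $h:=\kappa H^\sigma_m$. Then $h$ has compact support and integral $0$. By \eqref{eq_peano}, $\epsilon=\int\varphi h\,dt$ is the maximum of $\int\psi h\,dt$ over the functions $\psi$ that are $1$-Lipschitz for the metric $|x-x'|^\alpha$. The Kantorovich--Rubinstein theorem \cite[Thm.~11.8.2]{Dudley} gives a measure $\gamma\ge0$ on $\R^2$, with marginals $h^-dx$ and $h^+dx'$, such that
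\[
\int|x-x'|^\alpha\,d\gamma=\epsilon=\int\bigl(\varphi(x')-\varphi(x)\bigr)\,d\gamma .
\]
By \eqref{eq_holder}, for $\gamma$-almost every pair either $x'=x$, or $x\in K$ and $x'=x^*$. Since $\epsilon>0$, pairs of the second kind have positive measure. Hence
\begin{equation}\label{eq_nonzero}
h\text{ does not vanish almost everywhere on }K.
\end{equation}
A level interval contains either both points of a pair of either kind, or neither. So the integral of $h$ over each level interval is $0$. That is,
\begin{equation}\label{eq_reflect}
H^\sigma_{m+1}(t)=H^\sigma_{m+1}(t^*),\qquad t\in K.
\end{equation}

\medskip
\emph{Step 5: $\supp\sigma$ contains an interval.} Suppose not. Then
\[
E:=\supp\sigma\cup Y\cup\{x_-,z,x_+\}\cup\{t\in K:H_m(t)=0\}
\]
is closed and nowhere dense. So $O:=\{t\in K:t\notin E,\ t^*\notin E\}$ is open and dense in $K$. Fix a component of $O$. On it $T(t):=t^*$ is real analytic with $T'<0$, by \eqref{eq_exp} and the inverse function theorem. Moreover \eqref{eq_reflect} reads $P(t)=Q(T(t))$ for two polynomials $P$ and $Q$, where $P=H^\sigma_{m+1}$ on the component.

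Suppose that $P$ is not constant. Then neither is $Q$. So the field $\mathbb K:=\R(t,T)$ of meromorphic functions on the component is algebraic over $\R(t)$, and it contains $T'=P'/Q'(T)$. By \eqref{eq_exp}, the identity $G(T(t))=G(t)$ takes the form $e^T=e^t+R$, with $R$ a polynomial in $t$ and $T$. Its derivative $R'$ with respect to $t$ lies in $\mathbb K$. Differentiation gives $T'(e^t+R)=e^t+R'$, so
\[
e^t=\frac{R'-T'R}{T'-1}\in\mathbb K .
\]
This is impossible, because $e^t$ is not an algebraic function.

Hence $H^\sigma_{m+1}$ is constant on each component of $O$, and $h=0$ on $O$. By right continuity $h=0$ on $[x_-,x_+)$, contrary to \eqref{eq_nonzero}.

Now $\supp\sigma\subset\pi(\supp\mu)\cup\pi(\supp\nu)$, and the last set is finite. So $\pi(\supp\mu)$ contains an open interval for every $\mu\in F$. By the Krein--Milman theorem $F$ has an extreme point, and it is an extreme point of the ball. \qed

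\subsection{Proof of Theorem \ref{thm_converse} for integer orders}

Let $s=k\ge3$ and $d\ge2$. We work in the plane, with $\theta$ and $f_0$ as in \eqref{eq_f0}.

\medskip
\emph{Step 1: an inequality along the curve $y=e^x$.} Let $w\ge0$ be smooth and compactly supported in $(-1,1)$, with $w(0)=1$. The Leibniz and chain rules give smooth functions $c_0,\dots,c_k$, supported in $(-1,1)$, such that
\[
-\frac{d^k}{dx^k}\bigl[w(x)u(e^x)\bigr]=\sum_{i=0}^kc_i(x)\,u^{(i)}(e^x),\qquad u\in C^k(\R).
\]
Here $c_k=-we^{kx}\le0$. For $i<k$, the number $c_i(0)$ is $-\binom ki w^{(k-i)}(0)$ plus a linear combination of derivatives of $w$ at $0$ of lower order. The derivatives $w'(0),\dots,w^{(k)}(0)$ can be prescribed freely, by multiplying a Taylor polynomial by a narrow cutoff. Solving a triangular system, we may therefore arrange that
\[
i!\,c_i(0)=\sum_{j=1}^kj^i,\qquad0\le i<k .
\]
Define $\rho_1(x),\dots,\rho_k(x)$ by the Vandermonde system $\sum_j\rho_j(x)j^i=i!\,c_i(x)$, $0\le i<k$. Then $\rho_j(0)=1$, so there is a $\delta\in(0,1)$ such that all the $\rho_j$ are positive on $[-\delta,\delta]$.

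For every $g\in C^k(\R^2)$ we have
\[
\theta\int w(x)(\partial_x^kg)(x,e^x)\,dx=\sum_{i=0}^k\int c_i(x)(\partial_y^ig)(x,e^x)\,dx .
\]
For $g=\phi(x)u(y)$ this follows from $k$ integrations by parts, as $\theta(-1)^k=-1$. The general case follows because polynomials are dense in $C^k$ on compact sets. Put $\Lambda_xu:=\sum_{i<k}c_i(x)u^{(i)}(e^x)$. Since $c_k\le0$, each admissible $g$ satisfies
\begin{equation}\label{eq_a}
\theta\int w(x)(\partial_x^kg)(x,e^x)\,dx\le\int_{-1}^1\Lambda_x\bigl(g(x,\cdot)\bigr)\,dx .
\end{equation}

\medskip
\emph{Step 2: the measure $\tau$.} We bound the right side of \eqref{eq_a} by the integral of $g$ against a signed measure. Let $u\in C^k(\R)$ with $u^{(k)}\ge0$. For $|x|\le\delta$, Taylor's formula gives
\begin{equation}\label{eq_b}
\Lambda_xu=\sum_{j=1}^k\rho_j(x)\sum_{i<k}\frac{j^i}{i!}u^{(i)}(e^x)\le\sum_{j=1}^k\rho_j(x)\,u(e^x+j).
\end{equation}
For $\delta\le|x|\le1$, apply Lemma \ref{lem_interp} with $K=[e^{-1},e]$ and $O=\R$. It gives
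\begin{equation}\label{eq_c}
\Lambda_xu\le\Lambda_x(Iu)+\sum_{i<k}|c_i(x)|\,Du=\sum_{z\in Z}\kappa_z(x)\,u(z),
\end{equation}
where $Z$ has $3k$ points and the $\kappa_z$ are continuous functions independent of $u$. We use \eqref{eq_b} and \eqref{eq_c} with $u=g(x,\cdot)$.

Next apply Lemma \ref{lem_interp} with $K=[\delta,1]$ and $O=(\delta/2,\infty)$, obtaining $Z_+$, $I_+$ and $D_+$. For admissible $g$ and $z\in Z$, the function $u_z:=\theta g(\cdot,z)$ has $u_z^{(k)}\ge0$. Hence
\begin{equation}\label{eq_d}
\int_\delta^1\kappa_z(x)g(x,z)\,dx\le\theta\int_\delta^1\kappa_z\,I_+u_z\,dx+\Bigl(\int_\delta^1|\kappa_z|\,dx\Bigr)D_+u_z .
\end{equation}
The right side is a fixed linear combination of the values of $g$ on $Z_+\times\{z\}$. Treat $[-1,-\delta]$ in the same way, with $O=(-\infty,-\delta/2)$ and a set $Z_-$. Let $Y:=(Z_-\cup Z_+)\times Z$, a set of $18k^2$ points.

Combining \eqref{eq_a}--\eqref{eq_d}, we obtain real numbers $t_q$, $q\in Y$, such that the compactly supported signed measure defined by
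\[
\int g\,d\tau:=\sum_{j=1}^k\int_{-\delta}^\delta\rho_j(x)\,g(x,e^x+j)\,dx+\sum_{q\in Y}t_q\,g(q)
\]
satisfies
\begin{equation}\label{eq_tau}
\int g\,d\tau\ge\theta\int w(x)(\partial_x^kg)(x,e^x)\,dx\qquad\text{for all admissible }g .
\end{equation}
If $\partial_y^kg=0$ everywhere and $\partial_x^kg=0$ for $|x|>\delta/2$, then \eqref{eq_a}--\eqref{eq_d} are all equalities, and so is \eqref{eq_tau}.

The negative part of $\tau$ is carried by $Y$. The right side of \eqref{eq_tau} is nonnegative, and for $g=f_0$ it equals $\int w>0$. By Lemma \ref{lem_cone}, $\int f_0\,d\tau=\|\tau\|_k>0$. Lemma \ref{lem_face} with $e=2$ gives a compact face $F$ containing $\mu_0=\nu+\eta\tau$.

\medskip
\emph{Step 3: a smaller face.} For $\mu\in F$ and $\sigma:=\pi_*(\mu-\nu)$, define
\begin{align*}
m_i^\mu(t)&:=\theta\int\frac{(x-t)_+^{k-1}}{(k-1)!}\,y^i\,d\sigma(x,y),\qquad i=0,1,2,\\
Q^\mu(t,c)&:=m_2^\mu(t)-2c\,m_1^\mu(t)+c^2m_0^\mu(t).
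\end{align*}
These functions are continuous in $t$, and are affine and weakly continuous in $\mu\in F$.

By Lemmas \ref{lem_face} and \ref{lem_cone}, $\int g\,d\sigma\ge0$ for all admissible $g$. Since $k\ge3$, both $x^jy^i$ and $-x^jy^i$ are admissible for $j<k$ and $i\le2$, so $\sigma$ annihilates them. We may therefore apply \eqref{eq_peano} to the projections of $y^i\sigma$ on the $x$-axis, whose kernels $H_k$ are the functions $\theta m_i^\mu$. This gives
\begin{equation}\label{eq_Q}
\int\phi(x)(y-c)^2\,d\sigma=\int\theta\phi^{(k)}(t)\,Q^\mu(t,c)\,dt,\qquad\phi\in C^k(\R).
\end{equation}
Again because $k\ge3$, the function $\phi(x)(y-c)^2$ is admissible whenever $\theta\phi^{(k)}\ge0$. Hence $Q^\mu(t,c)\ge0$ for all $t,c\in\R$ and $\mu\in F$. It follows that
\[
F':=\{\mu\in F:\ Q^\mu(t,e^t)=0\ \text{ for }|t|\le\delta/2\}
\]
is a compact face of $F$.

Take $\theta\phi^{(k)}$ to be any nonnegative continuous function supported in $[-\delta/2,\delta/2]$, and compare \eqref{eq_Q} with the equality case of \eqref{eq_tau}. We find
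\[
Q^{\mu_0}(t,c)=\eta\,w(t)(e^t-c)^2,\qquad|t|\le\delta/2 .
\]
So $\mu_0\in F'$ and $m_0^{\mu_0}(0)=\eta>0$. By the Krein--Milman theorem, $F'$ has an extreme point $\mu$ with $m_0^\mu(0)>0$. It is an extreme point of the ball.

\medskip
\emph{Step 4: the support of $\mu$.} Let $O\subset[-\delta/2,\delta/2]$ be an open interval about $0$ on which $m_0^\mu>0$. For $t\in O$, the nonnegative quadratic $Q^\mu(t,\cdot)$ vanishes at $e^t$, and so does its derivative. Therefore
\[
e^t=\frac{m_1^\mu(t)}{m_0^\mu(t)},\qquad t\in O .
\]
If an open subinterval of $O$ missed the projection of $\supp\sigma$ on the $x$-axis, then $m_0^\mu$ and $m_1^\mu$ would be polynomials there, and $e^t$ would be a rational function. This projection is compact, so it contains $O$. As $\nu$ has finite support, the projection of $\supp\mu$ contains an open interval. \qed

\subsection{Proof of Theorem \ref{thm_sharp}}

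The assertion for $s>2n$ was proved in Section \ref{sec_proof_upper}. In each of the other cases we construct a measure $\mu\in B_\epsilon(\nu)$ with $N$ atoms. We then suppose that $\mu=\frac12(\mu'+\mu'')$ with $\mu',\mu''\in B_\epsilon(\nu)$, and show that $\mu'=\mu$. Note that $\mu'$ is carried by $\supp\mu$. Also, an affine inequality that holds on the ball and is an equality at $\mu$ is an equality at $\mu'$.

\medskip
\emph{The Prokhorov metric.} Fix $z\notin Y$. Let $\epsilon$ be smaller than $\beta_1$ and than all distances between distinct points of $Y\cup\{z\}$. The measure $\mu:=\nu+\epsilon(\delta_z-\delta_{y_1})$ satisfies \eqref{eq_prok}, with equality whenever $1\in I$. The equalities for $I=\{1\}$ and $I=\{1,i\}$ determine $\mu'$.

\medskip
\emph{The metric $\zeta_s$, $s\le1$.} Let $|z-y_1|=h>0$, where $2h$ is smaller than all distances between distinct points of $Y$. Put $\mu:=\nu+\frac{\beta_1}2(\delta_z-\delta_{y_1})$ and $\epsilon:=\frac{\beta_1}2h^s$, so that $\mu$ is in the ball. For all small $a\in\R^n$, the values $f(y_i)=a_i$ and $f(z)=a_1+h^s$ are $1$-Lipschitz for the metric $|x-x'|^s$, and so extend to some $f\in\F_s$. We have $\int f\,d(\mu-\nu)=\epsilon$. Thus $\int f\,d\mu'=\int f\,d\mu$ for all small $a$, which forces $\mu'=\mu$.

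\medskip
\emph{The metric $\zeta_2$.} Let $6h>0$ be smaller than all distances between distinct points of $Y$. Let $\Sigma$ be the vertex set of a regular $d$-simplex inscribed in the sphere of radius $h$ about $0$. Let $\mu_1$ be uniform on $y_1+(\Sigma\cup\{0\})$, and let $\mu_i$ be uniform on $y_i+\Sigma$ for $i\ge2$. Put
\[
\mu:=\sum_i\beta_i\mu_i,\qquad\epsilon:=\frac12\sum_i\beta_i\int|x-y_i|^2\,d\mu_i .
\]
Since $\mu_i$ has barycentre $y_i$, Taylor's formula gives $\zeta_2(\mu,\nu)\le\epsilon$.

Let $\phi$ vanish on $[2h,\infty)$ and satisfy $\phi'(r)=\min(r,2h-r)$ on $[0,2h]$. Let $\chi$ be smooth, equal to $1$ for $|x|\le2h$ and to $0$ for $|x|\ge3h$. Consider
\[
f(x):=\sum_i\Bigl(\phi(|x-y_i|)+\bigl(a_i+b_i\cdot(x-y_i)\bigr)\chi(x-y_i)\Bigr).
\]
Where $r=|x-y_i|<2h$, the eigenvalues of the Hessian are almost everywhere among $\phi''(r)$ and $\phi'(r)/r$, which lie in $[-1,1]$. Elsewhere the Hessian is small when $(a,b)$ is small. So $f\in\F_2$ for all small $(a,b)$. Since $\phi(r)=\frac12r^2-h^2$ for $r\le h$, we have $\int f\,d(\mu-\nu)=\epsilon$.

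Therefore $\int f\,d\mu'=\int f\,d\mu$ for all small $(a,b)$. Varying $(a,b)$ shows that $\mu'$ and $\mu$ have the same mass and first moments on each $\supp\mu_i$. As $\Sigma$ is affinely independent, they agree on $\supp\mu_i$ for $i\ge2$. The choice $(a,b)=0$ then gives $\mu'(\{y_1\})=\mu(\{y_1\})$, because $\phi(0)\neq\phi(h)$. Affine independence now gives agreement on $y_1+\Sigma$ as well.

\medskip
\emph{The metric $\zeta_k$ on the line, $3\le k\le2n$.} Let $p:=U(0,\cdot)$. By Section \ref{sec_proof_rep}, this is a perfect spline with $2n-k$ knots, $Jp=0$, and $p>0$ on $\R\setminus Y$. The space $S:=S_p\subset C^1(\R)$ has dimension $2n$.

If $h\in S$ and $Jh=0$, then by Lemma \ref{lem_zeros} no function $p-th$, $t\in\R$, has a zero outside $Y$. So $h=0$, and $J:S\to\R^{2n}$ is bijective. For $g\in\F_k^\circ$, take $h\in S$ with $Jh=Jg$. By the same lemma no function $p-t(g-h)$, $0\le t\le1$, has a zero outside $Y$. Hence $g-h\le p$. (This is the optimal recovery estimate of Micchelli, Rivlin and Winograd \cite{MRW}, for double nodes.) Since $g-h$ and $p$ vanish on $Y$, we conclude that
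\begin{equation}\label{eq_cal}
\zeta_k(\mu,\nu)=\int p\,d\mu
\end{equation}
for every finitely supported $\mu\ge0$ such that $\mu-\nu$ annihilates $S$.

Let $L_i,M_i\in S$ be the basis dual to the functionals $h\mapsto h(y_i)$ and $h\mapsto h'(y_i)$. Give weights $w_i^\pm$ to the $2n$ points $y_i\pm t$. Then $\mu-\nu$ annihilates $S$ if and only if
\[
\int L_i\,d\mu=\beta_i,\qquad t^{-1}\int M_i\,d\mu=0,\qquad i=1,\dots,n.
\]
As $t\downarrow0$, this linear system tends to $w_i^++w_i^-=\beta_i$, $w_i^+-w_i^-=0$. So for small $t$ it is nonsingular and has a positive solution. Fix such a $t$.

By nonsingularity, some $h\in S$ agrees with $p$ at these $2n$ points. Since $p\notin S$, there is an $x_0$ with $p(x_0)\ne h(x_0)$. Give $x_0$ a small positive weight, and adjust the other weights so that the system still holds. This gives a probability measure $\mu$ with $2n+1$ atoms. By \eqref{eq_cal}, its distance from $\nu$ is $\epsilon:=\int p\,d\mu>0$, which can be made arbitrarily small.

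Now $\sigma:=\mu'-\nu$ satisfies $\int p\,d\sigma=\epsilon\ge\|\sigma\|_k$. By \eqref{eq_peano}, $p^{(k)}H_k^\sigma=|H_k^\sigma|$ almost everywhere. The continuous function $H_k^\sigma$ therefore vanishes at each knot of $p$, and so $\sigma$ annihilates $S$. Thus $\mu'-\mu$ annihilates both $S$ and $p$. Integrating $p-h$ shows that it has no mass at $x_0$, and nonsingularity of the system gives $\mu'=\mu$. \qed

\end{document}
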